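# EXACT FIRST-ORDER ASYMPTOTICS OF HOMOGENEOUS PENALTY METHODS FOR CONTROL COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study penalty methods for linear-quadratic optimal control problems in which two $H^1$-regularized controls have to be pointwise complementary. Deng, Mehlitz and Prüfert showed that penalized minimizers accumulate at global minimizers. We determine the leading error term for penalties which are homogeneous of degree $p$ and obey a two-sided error bound, among them the Fischer–Burmeister, $\ell_1$- and $\ell_2$-penalties. With penalty parameter $\varepsilon^{-p}$, the optimal value is underestimated by $\kappa\mathcal E^*\varepsilon+o(\varepsilon)$. Here $\kappa>0$ is a geodesic constant of the penalty, and $\mathcal E^*$ is the largest value of an explicit switching energy among the global minimizers. Only minimizers of largest switching energy are approached. If $\mathcal E^*>0$, the $H^1$-distance to the feasible set has exact order $\varepsilon^{1/2}$. These results hold on intervals and, for $p\ge2$, on bounded convex or $C^{1,1}$-domains of any dimension, without uniqueness, strict complementarity or second-order conditions. If the sign constraints are penalized separately, their parameter has to grow faster than $1/\varepsilon$. On intervals, the $H^1$-error itself has exact order $\varepsilon^{1/2}$ at switching minimizers with only simple zeros, quadratic growth and a regular adjoint operator.

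**Mathematics Subject Classification.** 49J45, 49M20, 90C33.

*Keywords and phrases:* Complementarity constraints, convergence rate, optimal control, penalty method, selection principle.

## 1. Introduction

Penalization is a standard way to solve mathematical programs with complementarity constraints, and its behavior in finite dimensions is well studied, see [11, 13]. For optimal control problems with complementarity or switching constraints on controls from a Sobolev space, penalty methods were proposed in [4, 5, 7].

Deng, Mehlitz and Prüfert [7] treat a parabolic problem with two time-dependent controls subject to $0\le u\perp v\ge0$. They compare a coupled penalty built from an NCP-function, an $\ell_1$-penalty, and a decoupled scheme in which the sign conditions and the equation $uv=0$ have separate penalty terms. Their main result, Theorem 4.3 of [7], states that global minimizers of the penalized problems converge in $H^1$, along a subsequence, to some global minimizer. Theorem 4.5 of [7] is its local counterpart, and Section 4 of [4] contains a similar global result for the Fischer–Burmeister penalty in higher dimensions. These results give no rate, do not say which minimizers are found, and do not distinguish between the schemes.

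The closest quantitative results known to us concern phase separation in Bose–Einstein condensates, where the coupling $\beta u^2v^2$ plays the role of the $\ell_2$-penalty. Transition layers of width $\beta^{-1/4}$ are analyzed in [3, 14], and the energy of a one-dimensional layer is estimated in [9]. Aftalion and Sourdis [1] expand this energy, including the coefficient of $\beta^{-1/4}$, for a single nondegenerate interface on the real line. Layered solutions near nondegenerate limits in the plane are constructed in [12]. The constructions in [1, 12] rest on linearization. In the control problem, however, the penalty may be nonsmooth, minimizers may be degenerate or nonunique, switching points may accumulate, and both controls may vanish on a set of positive measure.

We determine the leading error term in all these situations, for the homogeneous penalties of Assumption 3.2. Let $V$ and $V_k$ be the original and the penalized optimal value, and let $\lambda_1,\lambda_2$ be the regularization parameters. In the setting of [7], Theorem 4.5 below gives

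$$
V-V_k=\kappa\,\varepsilon_k\max_{(u,v)\text{ optimal}}\ \sum_{t:\,w(t)=0}|w'(t)|^{1+2/p}+o(\varepsilon_k),\qquad w:=\sqrt{\lambda_1}\,u-\sqrt{\lambda_2}\,v .
$$

For the three methods implemented in [7], the scales are as follows.

| Method | Penalty integrand | $p$ | $\varepsilon_k$ |
|---|---|---|---|
| coupled FB | $\frac{\alpha_k}2(\sqrt{u^2+v^2}-u-v)^2$ | 2 | $\alpha_k^{-1/2}$ |
| decoupled $\ell_1$ | $\alpha_k uv$, subject to $u,v\ge0$ | 2 | $\alpha_k^{-1/2}$ |
| decoupled $\ell_2$, with $\alpha_k\beta_k^{-1/4}\to\infty$ | $\frac{\alpha_k}2((u^-)^2+(v^-)^2)+\frac{\beta_k}2u^2v^2$ | 4 | $\beta_k^{-1/4}$ |

The same theorem shows that only controls attaining the above maximum are approached. It also provides a computable estimate of $V-V_k$ and a convex post-processing step which returns feasible controls with objective error $o(\varepsilon_k)$. For $p\ge2$, it covers controls on convex or $C^{1,1}$-domains of any dimension.

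Several of our tools are classical. Segregated pairs are described by their difference in [6], geodesic distances in the target space are used for phase transitions in [8], and selection by a first-order $\Gamma$-limit goes back to [2]. The main step here is to rescale a calibration of a geodesic problem by the gradient of an $H^2$-regular approximation of the penalized controls. This turns the interface energy into a volume integral, so that no information on the switching set is needed.

Section 2 fixes the notation, and Section 3 introduces the problem, the penalties and the switching energy. The expansion is proved in Section 4. Section 5 contains the rates for the controls. In Section 6, we compute $\kappa$ for the $\ell_1$-penalty and exhibit a parabolic problem in which selection takes place. Section 7 lists what remains open.

## 2. Notation

### 2.1. Basic notation

We write $s^\pm:=\max(\pm s,0)$, componentwise for vectors, and $\operatorname{sign}0:=0$. The unit vectors of $\mathbb R^2$ are $e_1,e_2$. We set

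$$
\iota(s):=(s^+,s^-),\qquad Z:=\iota(\mathbb R)=\{z\in\mathbb R^2\mid 0\le z_1\perp z_2\ge0\},\qquad \delta(z):=\operatorname{dist}(z,Z).
$$

The letters $c,C$ denote positive constants independent of the index $k$. We often use that a Lipschitz map which vanishes on $Z$ is bounded in norm by $C\delta$.

### 2.2. Function spaces

Throughout, $D\subset\mathbb R^N$ is a bounded domain which is convex or of class $C^{1,1}$. Integrals without a domain extend over $D$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(D)$. Recall that $w\mapsto\iota(w)$ is continuous on $H^1(D)$ and that $\nabla w=0$ a.e. on $\{w=0\}$.

Let $H^2_\nu(D)$ consist of those $w\in H^2(D)$ whose normal derivative vanishes, that is,

$$
\int\nabla w\cdot\nabla\phi=-\int\phi\,\Delta w\qquad\forall\phi\in H^1(D).\tag{2.1}
$$

If $w\in H^1(D)$ satisfies (2.1) with some $f\in L^2(D)$ in place of $\Delta w$, then $w\in H^2_\nu(D)$ and $\|w\|_{H^2}\le C(\|f\|+\|w\|)$, see Chapters 2 and 3 of [10].

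## 3. Problem statement and preliminaries

We consider

$$
\begin{aligned}
&\text{minimize}&&\tfrac12\|S(u,v)-y_d\|_Y^2+\tfrac{\lambda_1}2\|u\|_{H^1}^2+\tfrac{\lambda_2}2\|v\|_{H^1}^2\\
&\text{subject to}&&(u,v)\in\mathbb C:=H^1(D;Z).
\end{aligned}\tag{OCP}
$$

**Assumption 3.1.** $Y$ is a Hilbert space, $y_d\in Y$, $\lambda_1,\lambda_2>0$, and $S\colon L^2(D)^2\to Y$ is linear and bounded.

In [7], one has $D=I:=(0,T)$, $Y=L^2(\Omega)$ and $S(u,v)=y(\cdot,T)$, where

$$
\partial_ty-\nabla\cdot(\mathsf C\nabla y)+\mathsf ay=0\ \text{ in }\Omega\times I,\qquad \vec n\cdot\mathsf C\nabla y+\mathsf qy=\mathsf bu+\mathsf cv\ \text{ on }\partial\Omega\times I,\qquad y(\cdot,0)=0.\tag{PDE}
$$

The coefficients are bounded, $\mathsf q\ge0$, and $\mathsf C$ is symmetric and uniformly elliptic. Assumption 3.1 holds there, since $y(\cdot,T)\in L^2(\Omega)$ depends continuously on boundary data from $L^2(\partial\Omega\times I)$, see Chapter 3 of [15].

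We use the variable $x:=(\sqrt{\lambda_1}u,\sqrt{\lambda_2}v)$ and put $\tilde Sx:=S(u,v)$. The objective becomes

$$
J(x):=\tfrac12\|\nabla x\|^2+G(x),\qquad G(x):=\tfrac12\|x\|^2+\tfrac12\|\tilde Sx-y_d\|_Y^2,
$$

and $G$ is Lipschitz on bounded subsets of $L^2(D)^2$. Since $\mathbb C=\iota(H^1(D))$, problem (OCP) amounts to minimizing

$$
F(w):=J(\iota(w))=\tfrac12\|\nabla w\|^2+G(\iota(w))
$$

over $H^1(D)$. Let $V$ be the minimal value and $\mathcal M$ the set of minimizers of $F$, which is nonempty by the direct method.

### 3.1. The penalized problems

For positive numbers $\varepsilon_k\to0$, we study

$$
\text{minimize}\quad J_k(x):=J(x)+P_k(x),\quad P_k(x):=\varepsilon_k^{-p}\int W(x),\qquad\text{subject to}\quad x\in H^1(D;K).\tag{P$_k$}
$$

**Assumption 3.2.** The set $K$ is $\mathbb R^2$ or $\mathbb R^2_+$. The function $W\colon K\to[0,\infty)$ is continuous and positively homogeneous of degree $p>0$, where $p\ge2$ unless $N=1$. There are $r\in(0,p]$ and $c_1,c_2>0$ with

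$$
c_1\delta(z)^r|z|^{p-r}\le W(z)\le c_2\delta(z)^r|z|^{p-r}\qquad\forall z\in K.\tag{3.1}
$$

Assumptions 3.1 and 3.2 are in force from now on. By the direct method and Fatou's lemma, (P$_k$) has a minimizer. Its optimal value satisfies $V_k\le V$.

Condition (3.1) is unaffected by the change from $(u,v)$ to $x$, and it implies $W\ge c_1\delta^p$. The modulus of the Fischer–Burmeister function is comparable to $|\min(u,v)|$, see [16]. Hence its square satisfies (3.1) on $\mathbb R^2$ with $p=r=2$. On $\mathbb R^2_+$, the functions $uv$ and $\frac12u^2v^2$ satisfy (3.1) with $(p,r)=(2,1)$ and $(4,2)$. The remaining functions named in Section 4.5 of [7] have $p=r=1$. Separately penalized sign constraints are treated in Section 4.5 below.

**Lemma 3.3.** *Let $\{x_k\}\subset H^1(D;K)$ be bounded and $M,\theta>0$. Then $M\|\delta(x_k)\|\le\theta P_k(x_k)+o(\varepsilon_k)$.*

*Proof.* Put $m_k:=\int\delta(x_k)^p$. If $p\ge2$, then $\|\delta(x_k)\|\le Cm_k^\tau$ with $\tau:=1/p$. If $p<2$, then $N=1$, and the embedding $W^{1,1}\hookrightarrow L^\infty$ gives

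$$
\|\delta(x_k)\|_\infty^{1+p/2}\le Cm_k^{1/2}\|\delta(x_k)\|_{H^1}.
$$

Together with $\|\delta(x_k)\|^2\le m_k\|\delta(x_k)\|_\infty^{2-p}$, this yields the same bound with $\tau:=2/(p+2)$. In both cases $1/(p+1)<\tau<1$, so that

$$
\sup_{m\ge0}\big(CMm^\tau-\theta c_1\varepsilon_k^{-p}m\big)=C'\varepsilon_k^{p\tau/(1-\tau)}=o(\varepsilon_k).\qquad\square
$$

### 3.2. Regularity and the switching energy

**Lemma 3.4.** *If $\iota(\bar w)$ is a local minimizer of (OCP), then $\bar w\in H^2_\nu(D)$. The set $\mathcal M$ is bounded in $H^2(D)$.*

*Proof.* Let $L$ be a Lipschitz constant of $G$ near $\iota(\bar w)$. For $\phi\in H^1(D)$ and small $|s|$,

$$
0\le F(\bar w+s\phi)-F(\bar w)\le s\int\nabla\bar w\cdot\nabla\phi+\tfrac{s^2}2\|\nabla\phi\|^2+L|s|\,\|\phi\|.
$$

Thus $|\int\nabla\bar w\cdot\nabla\phi|\le L\|\phi\|$, and Section 2.2 applies. As $\mathcal M$ is bounded in $H^1(D)$, one constant $L$ serves for all of $\mathcal M$. $\square$

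For $w\in H^2_\nu(D)$, let

$$
\mathcal Dw:=|\nabla w|^{2/p}\Big(\Delta w+\tfrac2p\,\frac{\nabla w\cdot\nabla^2w\,\nabla w}{|\nabla w|^2}\Big),
$$

with $\mathcal Dw:=0$ where $\nabla w=0$. This is the expanded form of $\operatorname{div}(|\nabla w|^{2/p}\nabla w)$. It is integrable because $|\nabla w|^{2/p}\in L^2(D)$. We define the *switching energy* by

$$
\mathcal E(w):=-\tfrac12\int\operatorname{sign}(w)\,\mathcal Dw .
$$

For $\eta\in(0,1]$, we approximate $|\nabla w|^{2/p}$ from below and from above by

$$
\mu^-_\eta(w):=\min\big(|\nabla w|^{2/p},|\nabla w|/\eta,1/\eta\big),\qquad\mu^+_\eta(w):=(\eta+|\nabla w|^2)^{1/p}.
$$

Both belong to $H^1(D)$; for $p<2$ we use that $w'$ is bounded. Moreover,

$$
\operatorname{div}(\mu_\eta^\pm\nabla w)=\mu^\pm_\eta\Delta w+\nabla\mu^\pm_\eta\cdot\nabla w\to\mathcal Dw\quad\text{in }L^1(D)\text{ as }\eta\downarrow0,\tag{3.2}
$$

since the convergence holds a.e. and is dominated by $C(1+|\nabla w|^{2/p})|\nabla^2w|$.

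**Lemma 3.5.** *For $w\in H^2_\nu(D)$, we have*

$$
\mathcal E(w)=\lim_{\tau\downarrow0}\frac1{2\tau}\int_{\{|w|<\tau\}}|\nabla w|^{2+2/p}\ \ge0 .
$$

*If $N=1$, then $\mathcal E(w)=\sum_{t:\,w(t)=0}|w'(t)|^{1+2/p}$.*

*Proof.* Let $\phi_\tau:=\max(-1,\min(1,w/\tau))$. Testing (2.1) with $\mu^-_\eta\phi_\tau$ gives

$$
\frac1\tau\int_{\{|w|<\tau\}}\mu_\eta^-|\nabla w|^2=-\int\phi_\tau\operatorname{div}(\mu^-_\eta\nabla w).
$$

Let $\eta\downarrow0$, using monotone convergence and (3.2), and then let $\tau\downarrow0$.

For $N=1$, a component of $\{w\ne0\}$ with endpoints $s,t$ contributes $\frac12|w'(s)|^{1+2/p}+\frac12|w'(t)|^{1+2/p}$ to $\mathcal E(w)$. The derivative $w'$ vanishes on $\partial D$, and each zero with $w'\neq0$ is an endpoint of exactly two components. $\square$

In higher dimensions, $\mathcal E(w)$ is therefore a weak form of the surface integral of $|\nabla w|^{1+2/p}$ over $\{w=0\}$.

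## 4. How much does penalization lower the optimal value?

A feasible control has to pass through the corner of $Z$ whenever it switches, while a penalized control can cut this corner. We first measure the gain at a single corner.

### 4.1. The corner constant

If $K=\mathbb R^2_+$, extend $W$ by $\delta(z)^r|z|^{p-r}$ outside $K$. The extension satisfies Assumption 3.2 on $\mathbb R^2$. Put $\rho:=\sqrt{1+2W}$. Let $\mathcal L(\gamma):=\int\rho(\gamma)|\gamma'|\,ds$ be the weighted length of a Lipschitz curve, and let $d$ be the induced distance on $\mathbb R^2$. Define

$$
\kappa:=\sup_{R>0}\big(2R-d(Re_1,Re_2)\big).
$$

Since $\rho=1$ on $Z$, the expression in brackets is nondecreasing in $R$, and

$$
d(se_1,te_2)\ge s+t-\kappa\qquad\forall s,t\ge0.\tag{4.1}
$$

Replacing $\gamma$ by $\gamma^+$ does not increase $\mathcal L$, so only curves in $\mathbb R^2_+$ matter for $\kappa$.

Consider the sectors $\Sigma_1:=\{|z_2|\le z_1/2\}$ and $\Sigma_2:=\{|z_1|\le z_2/2\}$. Fix a positively $1$-homogeneous function $\omega$ on $\mathbb R^2$, smooth away from the origin, with

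$$
|\omega(z)|\le|z|,\qquad\omega=z_1\text{ on }\Sigma_1,\qquad\omega=-z_2\text{ on }\Sigma_2.
$$

Then $\omega$ is Lipschitz and $\omega(\iota(s))=s$. Outside the sectors we have $W\ge c|z|^p$. Hence there is $R_0$ with $|\nabla\omega|\le\rho$ on $\{|z|\ge R_0\}$.

For $a>0$, an *$a$-shrinkage* is an odd function $\chi\in C^1(\mathbb R)$ with $0\le\chi'\le1$ and $\chi(s)=s-a/2$ for large $s$. A *calibration with defect $a$* is a function $B\in C^1(\mathbb R^2)$ with $|\nabla B|\le\rho$ which equals $\chi\circ\omega$ outside a compact set, for some $a$-shrinkage $\chi$.

Put $\hat B(z):=B(z)-z\cdot\nabla B(z)$. By Euler's identity for $\omega$, the functions $\nabla B$, $B-\omega$ and $\hat B$ are bounded, and

$$
(B-\omega)(z)=\hat B(z)=-\tfrac a2\operatorname{sign}\omega(z)\qquad\text{whenever }|\omega(z)|\text{ is large.}\tag{4.2}
$$

**Lemma 4.1.** *We have $0<\kappa<\infty$. For each ball, some calibration vanishes on it. For each $a>\kappa$, there is a calibration with defect $a$.*

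*Proof.* The segment from $Re_1$ to $Re_2$ has weighted length $(\sqrt2+o(1))R$ as $R\downarrow0$, so $\kappa>0$. If a shrinkage $\chi$ vanishes on a large enough interval, then $\chi\circ\omega$ is a calibration which vanishes on a given ball. Any calibration with defect $a$ gives $d(Re_1,Re_2)\ge2R-a$ for large $R$, so $\kappa<\infty$.

Now let $\kappa<a_1<a$, and put $B_0:=\chi_1\circ\omega$ with an $a_1$-shrinkage $\chi_1$. Choose $R_1\ge R_0$ such that, for $|z|\ge R_1$, we have $B_0=z_1-a_1/2$ on $\Sigma_1$ and $B_0=-z_2+a_1/2$ on $\Sigma_2$. We claim that, for large $R>R_1$,

$$
|B_0(y)-B_0(z)|\le d(y,z)\qquad\text{whenever }|y|,|z|\ge R.\tag{4.3}
$$

Suppose that a curve $\gamma$ from $y$ to $z$ has $\mathcal L(\gamma)<|B_0(y)-B_0(z)|\le|y|+|z|$. Since $|\nabla B_0|\le\rho$ on $\{|\cdot|\ge R_1\}$, the curve enters the open ball of radius $R_1$. Consider its arcs before the first and after the last contact with this ball. Their Euclidean lengths are at least $|y|-R_1$ and $|z|-R_1$, so the arclength integral of $\rho-1$ over each is at most $2R_1$. They therefore contain points $y^*$ and $z^*$ at which

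$$
\rho\le1+\frac{2R_1}{R-R_1}.
$$

As $R\to\infty$, the values of $W$ and $\delta$ at these points tend to zero, uniformly in $\gamma$. In particular, $y^*,z^*\in\Sigma_1\cup\Sigma_2$ for large $R$. Let $\hat y,\hat z$ be their projections onto $Z$. Neither $\delta$ nor $|\cdot|$ increases along the segment from $y^*$ to $\hat y$, so (3.1) gives $W\le(c_2/c_1)W(y^*)$ there. The same holds for $z^*$, and thus $d(y^*,\hat y)+d(z^*,\hat z)\le a_1-\kappa$ for large $R$.

If $y^*$ and $z^*$ lie in different sectors, (4.1) yields

$$
|B_0(y^*)-B_0(z^*)|=|\hat y|+|\hat z|-a_1\le d(\hat y,\hat z)+\kappa-a_1\le d(y^*,z^*).
$$

If they lie in the same sector, then $|B_0(y^*)-B_0(z^*)|\le|y^*-z^*|\le d(y^*,z^*)$. The parts of $\gamma$ from $y$ to $y^*$ and from $z^*$ to $z$ stay where $|\nabla B_0|\le\rho$. Hence $|B_0(y)-B_0(z)|\le\mathcal L(\gamma)$, a contradiction. This proves (4.3).

The McShane extension $B_1(z):=\inf_{|y|\ge R}(B_0(y)+d(y,z))$ agrees with $B_0$ for $|z|\ge R$ and satisfies $|\nabla B_1|\le\rho$ a.e. Mollify $B_1$, and glue the result to $B_0$ with a cut-off in $\{R+1\le|z|\le R+2\}$. Since $\rho\geq1$ is continuous, we obtain for each $\tau>0$ a function $B_2\in C^1(\mathbb R^2)$ with

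$$
|B_2-B_1|\le1,\qquad|\nabla B_2|\le(1+\tau)\rho,\qquad B_2=B_0\ \text{ for }|z|\ge R+2 .
$$

Let $M:=1+\max_{|z|\le R+2}|B_1|$. For small $\tau$, there is an $(a-a_1)$-shrinkage $\chi_2$ with $\chi_2'\le1/(1+\tau)$ on $[-M,M]$. Then $\chi_2\circ B_2$ is a calibration with defect $a$. $\square$

### 4.2. The upper estimate

**Proposition 4.2.** *For each $\bar w\in H^2_\nu(D)$, there are $x_k\in H^1(D;\mathbb R^2_+)$ with $x_k\to\iota(\bar w)$ in $H^1(D)^2$ and*

$$
J_k(x_k)\le F(\bar w)-\kappa\mathcal E(\bar w)\varepsilon_k+o(\varepsilon_k).
$$

*Proof.* *Step 1: a profile.* Fix $a\in(0,\kappa)$. Choose $R$ and a curve $\gamma$ in $\mathbb R^2_+$ from $Re_2$ to $Re_1$ with $\mathcal L(\gamma)<2R-a$. As in the Maupertuis principle, parametrize it on an interval $[-L,L]$ such that $|\gamma'|=\rho(\gamma)$. Let $\Gamma$ equal $\gamma$ on $[-L,L]$, equal $\iota$ outside $(-L-M,L+M)$, and be affine on the two remaining intervals. The compactly supported function $\sigma:=\frac12(|\Gamma'|^2-1)+W(\Gamma)$ satisfies

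$$
\bar\sigma:=\int_{\mathbb R}\sigma=\mathcal L(\gamma)-2L+M\Big(\big(1-\tfrac{R-L}M\big)^2-1\Big)=\mathcal L(\gamma)-2R+\frac{(R-L)^2}M.
$$

Thus $\bar\sigma<-a$ for large $M$. After mollification with a narrow even kernel, we may assume that $\Gamma\in C^1(\mathbb R;\mathbb R^2_+)$, that $\Gamma=\iota$ outside some interval $[-L',L']$, and that still $\bar\sigma<-a$.

*Step 2: the controls.* Fix $\eta$ and set

$$
\mu:=\mu^-_\eta(\bar w),\quad\mu_k:=\max(\mu,\varepsilon_k^{2/p}),\quad\ell_k:=\varepsilon_k\mu_k,\quad s_k:=\bar w/\ell_k,\quad x_k:=\ell_k\Gamma(s_k).
$$

Then $\mu_k\to\mu$ in $H^1(D)$, and

$$
\nabla x_k=\Gamma'(s_k)\otimes\nabla\bar w+\big(\Gamma(s_k)-s_k\Gamma'(s_k)\big)\otimes\nabla\ell_k .
$$

The last term and $x_k-\iota(\bar w)$ vanish outside $A_k:=\{|s_k|\le L'\}$. They are bounded by $C|\nabla\ell_k|$ and $C\ell_k$, respectively.

On $\{\bar w\ne0\}$ we have $|s_k|\to\infty$, while $\nabla\bar w$ and $\mu$ vanish a.e. on $\{\bar w=0\}$. Hence the $L^2(A_k)$-norms of $\nabla\bar w$ and $\mu_k$ tend to zero. It follows that $x_k\to\iota(\bar w)$ in $H^1$, that $\|x_k-\iota(\bar w)\|=o(\varepsilon_k)$, and that the mixed term in $\|\nabla x_k\|^2$ is $o(\varepsilon_k)$. Since

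$$
\varepsilon_k^{-p}W(x_k)=\mu_k^pW(\Gamma(s_k))\le(|\nabla\bar w|^2+\varepsilon_k^2)W(\Gamma(s_k)),
$$

we arrive at

$$
J_k(x_k)\le F(\bar w)+\int\sigma(s_k)|\nabla\bar w|^2+o(\varepsilon_k).
$$

*Step 3: the limit.* Let $\Theta$ be the primitive of $\sigma$ with $\Theta(\pm\infty)=\pm\bar\sigma/2$. Testing (2.1) with $\ell_k\Theta(s_k)$ gives

$$
\frac1{\varepsilon_k}\int\sigma(s_k)|\nabla\bar w|^2=-\int\Big[\mu_k\Theta(s_k)\Delta\bar w+\big(\Theta(s_k)-s_k\sigma(s_k)\big)\nabla\mu_k\cdot\nabla\bar w\Big].
$$

By the facts collected in Step 2 and dominated convergence, the right-hand side tends to $-\frac{\bar\sigma}2\int\operatorname{sign}(\bar w)\operatorname{div}(\mu\nabla\bar w)$. As $\eta\downarrow0$, this tends to $\bar\sigma\mathcal E(\bar w)\le-a\mathcal E(\bar w)$, by (3.2) and Lemma 3.5. A diagonal choice with $\eta\downarrow0$ and $a\uparrow\kappa$ completes the proof. $\square$

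### 4.3. The lower estimate

We now compare a penalized control with a feasible one. For $\Lambda\ge1$, a *$\Lambda$-filter* of $x\in H^1(D)^2$ is a minimizer of the convex and coercive functional

$$
H^1(D)\ni w\mapsto\tfrac12\|\nabla w\|^2+\Lambda\|w-g\|,\qquad g:=x_1-x_2.\tag{4.4}
$$

Note that the second norm is not squared. The optimality condition, together with a comparison with $w=g$, shows that $w\in H^2_\nu(D)$ and

$$
\|\Delta w\|\le\Lambda,\qquad\int(w-g)\Delta w=\Lambda\|w-g\|,\qquad\|w-g\|\le\tfrac12\|\nabla g\|^2.\tag{4.5}
$$

**Lemma 4.3.** *Let $\{x_k\}\subset H^1(D;K)$ be bounded, let $\Lambda$ be sufficiently large in terms of the bound, and let $w_k$ be a $\Lambda$-filter of $x_k$. Then $\{w_k\}$ is bounded in $H^2(D)$. Fix a calibration $B$, $\eta\in(0,1]$ and $\theta\in(0,1)$, and set*

$$
\mu_k:=\mu^+_\eta(w_k),\qquad\ell_k:=(1-\theta)^{-1/p}\varepsilon_k\mu_k,\qquad z_k:=x_k/\ell_k,
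$$

$$
X_k:=|\nabla x_k-\nabla B(z_k)\otimes\nabla w_k|^2+(\rho^2-|\nabla B|^2)(z_k)\,|\nabla w_k|^2\ \ge0,
$$

$$
\Xi_k:=\int\big[\mu_k(B-\omega)(z_k)\Delta w_k+\hat B(z_k)\nabla\mu_k\cdot\nabla w_k\big].
$$

*Then $\{\Xi_k\}$ is bounded, and*

$$
J_k(x_k)\ge F(w_k)+\|x_k-\iota(w_k)\|+\tfrac12\int X_k-(1-\theta)^{-1/p}\varepsilon_k\Xi_k-o(\varepsilon_k).\tag{4.6}
$$

*Proof.* By (4.5), $\{w_k\}$ is bounded in $L^2(D)$ independently of $\Lambda$. Let $L$ be a Lipschitz constant of $G$ on an $L^2$-ball which contains all $x_k$ and $\iota(w_k)$, and let $\Lambda\ge L+1$. Then $\{w_k\}$ is bounded in $H^2(D)$, $\{\mu_k\}$ is bounded in $H^1(D)$, and $\{\Xi_k\}$ is bounded.

We drop the index $k$. By homogeneity,

$$
|\nabla w|^2W(z)\le(1-\theta)\varepsilon^{-p}W(x).\tag{4.7}
$$

The function $\phi:=\ell B(z)$ belongs to $H^1(D)$, with $\nabla\phi=\sum_i\partial_iB(z)\nabla x_i+\hat B(z)\nabla\ell$. Expanding the square in $X$ and using (4.7), we obtain

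$$
\tfrac12X\le\tfrac12|\nabla x|^2+\tfrac12|\nabla w|^2+(1-\theta)\varepsilon^{-p}W(x)-\nabla\phi\cdot\nabla w+\hat B(z)\nabla\ell\cdot\nabla w.\tag{4.8}
$$

Next, we have

$$
\phi-w=(g-w)+(\omega(x)-g)+\ell\,(B-\omega)(z),\qquad|\omega(x)-g|\le C\delta(x).
$$

Thus (2.1) and (4.5) give

$$
\int\nabla\phi\cdot\nabla w=\|\nabla w\|^2-\int(\phi-w)\Delta w\ge\|\nabla w\|^2+\Lambda\|w-g\|-C\|\delta(x)\|-\int\ell\,(B-\omega)(z)\Delta w .
$$

Inserting this into the integral of (4.8) yields

$$
\tfrac12\|\nabla x\|^2+(1-\theta)P(x)\ge\tfrac12\|\nabla w\|^2+\Lambda\|w-g\|+\tfrac12\int X-(1-\theta)^{-1/p}\varepsilon\,\Xi-C\|\delta(x)\|.
$$

Finally, use $G(x)\ge G(\iota(w))-L\|x-\iota(w)\|$ and $\|x-\iota(w)\|\le\|w-g\|+C\|\delta(x)\|$. By Lemma 3.3, the unused part $\theta P(x)$ of the penalty absorbs the multiples of $\|\delta(x)\|$ up to $o(\varepsilon)$. $\square$

**Proposition 4.4.** *Let $\bar w\in H^2_\nu(D)$, and let $x_k\in H^1(D;K)$ converge weakly in $H^1$ to $\iota(\bar w)$. Let $\Lambda>\|\Delta\bar w\|$ and $w_k$ be as in Lemma 4.3. Then $w_k\to\bar w$ in $H^1(D)$, and*

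$$
J_k(x_k)\ge F(w_k)+\|x_k-\iota(w_k)\|-\kappa\mathcal E(\bar w)\varepsilon_k-o(\varepsilon_k).
$$

*Proof.* The functions $g_k:=x_{k,1}-x_{k,2}$ converge to $\bar w$ in $L^2(D)$. Comparing $w_k$ with $\bar w$ in (4.4), and using convexity and (2.1), we find

$$
\Lambda\|w_k-g_k\|\le\Lambda\|\bar w-g_k\|+\|\Delta\bar w\|\,\|w_k-\bar w\|.
$$

Hence $w_k\to\bar w$ in $L^2(D)$, and therefore weakly in $H^2(D)$ and strongly in $H^1(D)$. Consequently, $\mu_k\to\mu:=\mu^+_\eta(\bar w)$ in $L^2(D)$.

Take a calibration with defect $a>\kappa$, and write $\Xi_k=\int M_k:\nabla^2w_k$ with

$$
M_k:=\mu_k\Big[(B-\omega)(z_k)\,\mathbb I+\tfrac2p\hat B(z_k)\frac{\nabla w_k\otimes\nabla w_k}{\eta+|\nabla w_k|^2}\Big],\qquad|M_k|\le C\mu_k.
$$

Pass to a subsequence which realizes $\limsup\Xi_k$ and along which $x_k$ and $\nabla w_k$ converge a.e.

Almost everywhere on $\{\bar w\ne0\}$, we have $\omega(z_k)=\omega(x_k)/\ell_k\to\operatorname{sign}(\bar w)\cdot\infty$, so (4.2) applies for large $k$. Thus $M_k$ converges a.e. on this set. It also converges in $L^2$ there, because its majorants $C\mu_k$ do. On $\{\bar w=0\}$ we have $\mu=\eta^{1/p}$ a.e. Since $\nabla^2w_k\rightharpoonup\nabla^2\bar w$ in $L^2$, we conclude that

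$$
\limsup_{k\to\infty}\Xi_k\le-\frac a2\int\operatorname{sign}(\bar w)\operatorname{div}(\mu\nabla\bar w)+C\eta^{1/p},
$$

with $C$ independent of $\eta$. By (3.2), the right-hand side tends to $a\mathcal E(\bar w)$ as $\eta\downarrow0$. The functions $w_k$ do not depend on $\eta$, $a$ or $\theta$. The claim therefore follows from (4.6) by letting $\eta\downarrow0$, then $a\downarrow\kappa$ and $\theta\downarrow0$. $\square$

### 4.4. The expansion and the selection principle

Let $\mathcal E^*:=\sup_{\mathcal M}\mathcal E$, which is finite by Lemma 3.4, and let $\mathcal M^*:=\{w\in\mathcal M\mid\mathcal E(w)=\mathcal E^*\}$. We call $\{x_k\}\subset H^1(D;K)$ *asymptotically optimal* if $J_k(x_k)\le V_k+o(\varepsilon_k)$. Every sequence of global minimizers of (P$_k$) has this property.

**Theorem 4.5.** *Let Assumptions 3.1 and 3.2 hold. Then $\mathcal M^*\ne\emptyset$ and*

$$
V_k=V-\kappa\,\mathcal E^*\varepsilon_k+o(\varepsilon_k).\tag{4.9}
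$$

*Every asymptotically optimal sequence $\{x_k\}$ has the following properties.*

*(a) It is relatively compact in $H^1(D)^2$, and all its accumulation points belong to $\iota(\mathcal M^*)$.*

*(b) It satisfies $V-V_k=p\,P_k(x_k)+o(\varepsilon_k)$.*

*(c) For each sufficiently large $\Lambda$, its $\Lambda$-filters $w_k$ give feasible controls with $J(\iota(w_k))=V+o(\varepsilon_k)$ and $\|x_k-\iota(w_k)\|=o(\varepsilon_k)$.*

*Conversely, each point of $\iota(\mathcal M^*)$ is the $H^1$-limit of an asymptotically optimal sequence.*

*Proof.* Compactness follows as in [7]. Since $J_k(x_k)\le V+o(1)$, the sequence is bounded and $\int W(x_k)\to0$. If $x_k\rightharpoonup\bar x$ along a subsequence, Fatou's lemma gives $\bar x=\iota(\bar w)\in\mathbb C$, and

$$
V\le J(\bar x)\le\liminf J(x_k)\le\limsup J(x_k)\le V.
$$

Thus $\bar w\in\mathcal M$ and $\|\nabla x_k\|\to\|\nabla\bar x\|$, so the convergence is strong.

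Proposition 4.2, applied to each element of $\mathcal M$, shows $V_k\le V-\kappa\mathcal E^*\varepsilon_k+o(\varepsilon_k)$. By Lemma 3.4, we can fix $\Lambda$ such that Proposition 4.4 applies to every convergent subsequence. Along such a subsequence,

$$
F(w_k)+\|x_k-\iota(w_k)\|-\kappa\mathcal E(\bar w)\varepsilon_k-o(\varepsilon_k)\le V_k\le V-\kappa\mathcal E^*\varepsilon_k+o(\varepsilon_k).
$$

As $F(w_k)\ge V$ and $\mathcal E(\bar w)\le\mathcal E^*$, this forces $\bar w\in\mathcal M^*$, and it gives (4.9) and (c) along the subsequence. Every subsequence has a convergent subsequence, so both statements hold for the whole sequence. The converse follows from (4.9) and Proposition 4.2.

For (b), fix $t>0$ and apply (4.9) with $t^{-1/p}\varepsilon_k$ in place of $\varepsilon_k$. This gives $J(x_k)+tP_k(x_k)\ge V-t^{-1/p}\kappa\mathcal E^*\varepsilon_k-o(\varepsilon_k)$, and hence

$$
(t-1)P_k(x_k)\ge(1-t^{-1/p})\kappa\mathcal E^*\varepsilon_k-o(\varepsilon_k).
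$$

Letting $k\to\infty$ and then $t\to1$ from either side, we obtain $P_k(x_k)/\varepsilon_k\to\kappa\mathcal E^*/p$. $\square$

The local result, Theorem 4.5 of [7], can be sharpened in the same way.

**Corollary 4.6.** *Let $\bar x=\iota(\bar w)$ be the unique minimizer of $J$ on $\mathbb C\cap\mathbb B$, where $\mathbb B$ is a closed $H^1$-ball around $\bar x$. Let $x_k$ minimize $J_k$ on $H^1(D;K)\cap\mathbb B$. Then $x_k\to\bar x$ in $H^1$, the points $x_k$ are local minimizers of (P$_k$) for large $k$, and*

$$
J_k(x_k)=J(\bar x)-\kappa\mathcal E(\bar w)\varepsilon_k+o(\varepsilon_k).
$$

*Proof.* The first paragraph of the preceding proof shows $x_k\to\bar x$, so $x_k$ is eventually interior to $\mathbb B$. By Lemma 3.4, Propositions 4.2 and 4.4 apply to $\bar w$. The controls from Proposition 4.2 and the feasible controls $\iota(w_k)$ converge strongly to $\bar x$, so they lie in $\mathbb B$ for large $k$. The former give the upper bound. The latter satisfy $F(w_k)\ge J(\bar x)$ and give the lower bound. $\square$

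### 4.5. Separately penalized sign constraints

Let $\psi\colon\mathbb R^2\to[0,\infty)$ be continuous and positively $p$-homogeneous. Suppose that its restriction to $K=\mathbb R^2_+$, written in the variable $x$, is a function $W$ as in Assumption 3.2. For $\alpha_k,\beta_k\to\infty$, the decoupled scheme of [7] minimizes

$$
\tilde J_k(x):=J(x)+\tfrac{\alpha_k}2\big(\|u^-\|^2+\|v^-\|^2\big)+\beta_k\int\psi(u,v)
$$

over $H^1(D)^2$. Let $\tilde V_k$ be its optimal value, and put $\varepsilon_k:=\beta_k^{-1/p}$.

**Corollary 4.7.** *We have $V_k-C/\alpha_k\le\tilde V_k\le V_k$. If $\alpha_k\varepsilon_k\to\infty$, then (4.9) holds for $\tilde V_k$. In this case, whenever $\tilde J_k(x_k)\le\tilde V_k+o(\varepsilon_k)$, the sequence $\{x_k^+\}$ is asymptotically optimal, and*

$$
\|\nabla x_k^-\|^2+\|x_k^-\|=o(\varepsilon_k).
$$

*Proof.* The functionals $\tilde J_k$ and $J_k$ agree on nonnegative controls, so $\tilde V_k\le V_k$. If $z\notin\mathbb R^2_+$, then $W(z^+)=0$. On the uniformly bounded sets $\{\tilde J_k\le V+1\}$, the Lipschitz continuity of $G$ and Young's inequality therefore give

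$$
\tilde J_k(x)\ge J_k(x^+)+\tfrac12\|\nabla x^-\|^2+c\,\alpha_k\|x^-\|^2-C/\alpha_k.
$$

All assertions follow from this inequality. $\square$

For the $\ell_2$-penalty, the choice $\beta_k=\alpha_k$ made in [7] satisfies $\alpha_k\varepsilon_k\to\infty$.

## 5. Rates for the controls

### 5.1. The distance to the feasible set

**Theorem 5.1.** *Every asymptotically optimal sequence satisfies $\operatorname{dist}_{H^1}(x_k,\mathbb C)\le C\varepsilon_k^{1/2}$. If $\mathcal E^*>0$, then also $\operatorname{dist}_{H^1}(x_k,\mathbb C)\ge c\,\varepsilon_k^{1/2}$ for large $k$.*

*Proof.* We use Lemma 4.3 with $\eta=1$ and $\theta=1/2$. Then $\|\ell_k\|_{H^1}\le C\varepsilon_k$, and Theorem 4.5 gives $P_k(x_k)\le C\varepsilon_k$ and $\|\delta(x_k)\|=o(\varepsilon_k)$. Since $F(w_k)\ge V$, estimate (4.6) shows that $\int X_k\le C\varepsilon_k$ for every fixed calibration.

On $\{\delta(z_k)>\tau\}$, inequality (4.7) bounds $|\nabla w_k|^2$ by $C_\tau\varepsilon_k^{-p}W(x_k)$. Moreover, $|\nabla x_k|^2\le2X_k+C|\nabla w_k|^2$ everywhere. For a calibration which vanishes on $\{|z|\le R+1\}$, we have $X_k\ge|\nabla x_k|^2+|\nabla w_k|^2$ on $\{|z_k|\le R\}$. Consequently, for all $\tau,R>0$,

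$$
\int_{\{\delta(z_k)>\tau\}\cup\{|z_k|\le R\}}\big(|\nabla x_k|^2+|\nabla w_k|^2\big)\le C_{\tau,R}\,\varepsilon_k.\tag{5.1}
$$

Fix a calibration $B$ and a radius $R$ such that $\nabla B=\nabla\omega$ on $(\Sigma_1\cup\Sigma_2)\cap\{|z|>R\}$. Let $D^i_k:=\{z_k\in\Sigma_i,\ |z_k|>R\}$ for $i=1,2$, let $D_k^0$ be the rest of $D$, and put $\omega_k:=\omega(x_k)$.

For small $\tau$, the set $D^0_k$ is contained in the domain of integration in (5.1). On $D_k^1$, we have $\omega_k=x_{k,1}$, $x_k-\iota(\omega_k)=(0,x_{k,2})$ and

$$
|\nabla(\omega_k-w_k)|^2+|\nabla x_{k,2}|^2\le X_k.
$$

The analogous relations hold on $D^2_k$. Furthermore, $|\nabla\omega_k|\le C|\nabla x_k|$ everywhere, and both $|x_k-\iota(\omega_k)|$ and $|\omega_k-w_k|$ are at most $C|x_k-\iota(w_k)|$. Together with Theorem 4.5(c), this yields

$$
\|x_k-\iota(\omega_k)\|+\|x_k-\iota(\omega_k)\|_{H^1}^2+\|\omega_k-w_k\|^2_{H^1}+\int\big||\nabla x_k|^2-|\nabla\omega_k|^2\big|\le C\varepsilon_k,\tag{5.2}
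$$

which proves the upper bound.

For the lower bound, take $\tau\in(0,1)$ and set

$$
\tilde w_k:=(x_{k,1}-\tau\ell_k)^+-(x_{k,2}-\tau\ell_k)^+,\qquad A_k:=\{\min(x_{k,1},x_{k,2})>\tau\ell_k\}.
$$

Then $|x_k-\iota(\tilde w_k)|\le C\delta(x_k)+2\tau\ell_k$. Up to an error of size at most $\tau|\nabla\ell_k|$, the gradient $\nabla\tilde w_k$ equals $\nabla x_{k,1}-\nabla x_{k,2}$ on $A_k$, and one of $\nabla x_{k,1}$, $-\nabla x_{k,2}$, $0$ elsewhere. Hence

$$
V\le F(\tilde w_k)\le J(x_k)+\int_{A_k}|\nabla x_{k,1}||\nabla x_{k,2}|+C\tau\varepsilon_k+o(\varepsilon_k),
$$

with $C$ independent of $\tau$. If $\mathcal E^*>0$, then by (4.9) we can fix $\tau$ so small that the integral is at least $c\varepsilon_k$ for large $k$.

For any $y\in\mathbb C$, one of $\nabla y_1,\nabla y_2$ vanishes at almost every point. Thus $\min_i|\nabla x_{k,i}|\le|\nabla(x_k-y)|$ a.e. Since $A_k\subset\{\delta(z_k)>\tau\}$, estimate (5.1) gives

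$$
c\,\varepsilon_k\le\|\nabla x_k\|_{L^2(A_k)}\|\nabla(x_k-y)\|\le C\varepsilon_k^{1/2}\|\nabla(x_k-y)\|.\qquad\square
$$

By Corollary 4.7, the theorem also holds for the scheme of Section 4.5 when $\alpha_k\varepsilon_k\to\infty$. If $\mathcal E^*>0$, the strong convergence established in [7] can therefore be no faster than $\varepsilon_k^{1/2}$.

### 5.2. Nondegenerate minimizers

This rate is attained under the following additional assumptions.

**Theorem 5.2.** *Let $D=I$, and let global minimizers $x_k$ of (P$_k$) converge in $H^1$ to $\bar x=\iota(\bar w)$. Assume that*

*(i) $\bar w$ has zeros, and $\bar w'\neq0$ at each zero in $\bar I$;*

*(ii) $F(w)\ge V+c\|w-\bar w\|_{H^1}^2$ for all $w$ in an $H^1$-neighborhood of $\bar w$;*

*(iii) $S^*$ maps $Y$ boundedly into $W^{1,\infty}(U)^2$ for some neighborhood $U\subset I$ of the zeros of $\bar w$.*

*Then, for large $k$,*

$$
\|x_k-\bar x\|\le C\varepsilon_k,\qquad c\,\varepsilon_k^{1/2}\le\|x_k-\bar x\|_{H^1}\le C\varepsilon_k^{1/2}.
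$$

*The same is true for global minimizers of $\tilde J_k$ if $\alpha_k\varepsilon_k\to\infty$.*

*Proof.* By (i) and Lemma 3.4, the zeros $t_1,\dots,t_n$ are finitely many and lie in $I$. We have $\mathcal E^*>0$, so Theorem 5.1 gives the lower bound. We keep the notation of its proof and put $h_k:=\omega_k-\bar w$. By (ii), Theorem 4.5(c) and (5.2),

$$
\|h_k\|_{H^1}^2\le C\varepsilon_k.\tag{5.3}
$$

We prove $\|h_k\|_\infty\le C\varepsilon_k$ by a duality argument.

*Step 1: the second variation.* Let $A:=\mathrm{Id}+\tilde S^*\tilde S$, let $j:=\iota'(\bar w)$, and let $f:=\nabla G(\bar x)$, which is Lipschitz on $U$. For $h\in H^1(I)$, we have a.e.

$$
\iota(\bar w+h)=\bar x+jh+\varrho(h)(1,1),\qquad\varrho(h):=\big(-\operatorname{sign}(\bar w)h-|\bar w|\big)^+.\tag{5.4}
$$

For small $h$, the function $\varrho(h)\le|h|$ is supported in a subset of $U$ of measure at most $C\|h\|_\infty$. As $s\to0$, the functions $s^{-2}\varrho(sh)$ converge weakly, as measures, to point masses of size $h(t_i)^2/(2|\bar w'(t_i)|)$ at the $t_i$.

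Expanding $F(\bar w+sh)$ and using (ii), we find that $\bar w''=f\cdot j$ and that the form

$$
H(h,\phi):=\int h'\phi'+\langle A(jh),j\phi\rangle+\sum_{i=1}^n\frac{(f_1+f_2)(t_i)}{|\bar w'(t_i)|}h(t_i)\phi(t_i)
$$

is coercive on $H^1(I)$.

For $t\in\bar I$, let $\phi\in H^1(I)$ solve $H(h,\phi)=h(t)$ for all $h$. Then $\phi''$ is a measure of bounded mass, so $\|\phi\|_{W^{1,\infty}}\le C$. Here and below, all constants are independent of $t$. Take a smooth cut-off $\vartheta$ which equals $1$ near the $t_i$ and has compact support in $U\cap\{\bar w'\ne0\}$. Since $\bar w'$ is Lipschitz on $U$, the functions

$$
\xi:=\vartheta\phi/\bar w',\qquad\zeta:=(1-\vartheta)\phi/\bar w
$$

are bounded in $W^{1,\infty}(I)$. They satisfy $\phi=\xi\bar w'+\zeta\bar w$.

*Step 2: admissible variations.* For small $|s|$, put $x^s:=((1+s\zeta)x)\circ(\mathrm{id}-s\xi)^{-1}$. This operation preserves $H^1(I;K)$ and $\mathbb C$. A change of variables gives

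$$
\int W(x^s)=\int(1+s\zeta)^p(1-s\xi')W(x)
$$

and

$$
\frac d{ds}J(x^s)\Big|_{s=0}=Q(x):=\int\big[(\tfrac12\xi'+\zeta)|x'|^2+\zeta'\,x\cdot x'\big]+q(x),\qquad q(x):=\langle\nabla G(x),\xi x'+\zeta x\rangle.
$$

Minimality therefore implies $Q(\bar x)=0$ and $|Q(x_k)|\le CP_k(x_k)\le C\varepsilon_k$.

With $m:=\tilde S^*(\tilde Sx-y_d)$, integration by parts gives

$$
q(x)=\int(\zeta-\tfrac12\xi')|x|^2+\langle\zeta m-(\xi m)',x\rangle.
$$

By (iii), $q$ thus extends to a continuous quadratic polynomial on $L^2(I)^2$. Its gradient $\nabla q(\bar x)=A(j\phi)+\zeta f-(\xi f)'$ is bounded on $U$.

On $D_k^0$ we have $|x_k|\le C(\ell_k+\delta(x_k))$. On $D_k^1$ we have $x_k\cdot x_k'-\omega_k\omega_k'=x_{k,2}x_{k,2}'$, and similarly on $D_k^2$. Hence

$$
|x_k\cdot x_k'-\omega_k\omega_k'|\le C(\ell_k+\delta(x_k))|x_k'|\quad\text{a.e. on }I.
$$

Together with (5.2), this yields $|Q(\iota(\omega_k))|\le C\varepsilon_k$.

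*Step 3: linearization.* By (5.4) and $Q(\bar x)=0$,

$$
Q(\iota(\bar w+h))=\int\big[(\xi'+2\zeta)\bar w'h'+\zeta'(\bar wh)'\big]+\langle\nabla q(\bar x),jh\rangle+O(\|h\|_{H^1}^2).\tag{5.5}
$$

At $t_i$, the function $j$ jumps by $\operatorname{sign}(\bar w'(t_i))(1,1)$, and $\xi(t_i)=\phi(t_i)/\bar w'(t_i)$. Piecewise integration by parts therefore gives

$$
\langle\nabla q(\bar x),jh\rangle=H(h,\phi)-\int h'\phi'+\int\bar w''(\zeta h+\xi h').
$$

Inserting $\phi=\xi\bar w'+\zeta\bar w$, we see that the linear part of (5.5) equals $H(h,\phi)+\int(\zeta\bar w'h)'=h(t)$. Taking $h=h_k$ and using (5.3) and Step 2, we obtain $\|h_k\|_\infty\le C\varepsilon_k$. It follows that

$$
\|\iota(\omega_k)-\bar x\|^2_{H^1}\le C\|h_k\|_{H^1}^2+C\,\big|\{|\bar w|\le\|h_k\|_\infty\}\big|\le C\varepsilon_k .
$$

Both upper bounds now follow from (5.2).

For minimizers of $\tilde J_k$, Corollary 4.7 gives $J(x_k)\ge J(x_k^+)-o(\varepsilon_k)\ge V-C\varepsilon_k$. Thus both penalty terms are $O(\varepsilon_k)$. They are homogeneous, so Step 2 again gives $|Q(x_k)|\le C\varepsilon_k$. Moreover, $Q(x_k)-Q(x_k^+)=o(\varepsilon_k)$ by Corollary 4.7. The rest of the proof applies to $x_k^+$, and the bounds for $x_k^-$ complete the argument. $\square$

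**Remark 5.3.** Given (i), condition (iii) holds for (PDE) whenever $\mathsf C$, $\mathsf a$ and $\mathsf q$ do not depend on time. By Lemma 3.3 of [7], the components of $(S^*y)(t)$ are boundary integrals of $e^{-(T-t)\mathcal A}y$, where $\mathcal A$ is self-adjoint and bounded below, with form domain $H^1(\Omega)$. By the spectral theorem, this function and its time derivative are bounded in $H^1(\Omega)$ by $C_\tau\|y\|_{L^2(\Omega)}$ for $t\le T-\tau$.

## 6. Examples

**Example 6.1.** For the $\ell_1$-penalty, we have

$$
\kappa=(\lambda_1\lambda_2)^{1/4}(\tan a-a)\approx0.4247\,(\lambda_1\lambda_2)^{1/4},
$$

where $a\approx0.9376$ is the unique root of $\tan a\,\tanh a=1$ in $(0,\pi/2)$.

*Proof.* Multiplying $W$ by $t$ multiplies $\kappa$ by $t^{-1/p}$, so we may assume $W=z_1z_2$. Fix $R>\pi$. By the Arzelà–Ascoli theorem, there is a shortest curve $\gamma$ in $\mathbb R^2_+$ from $Re_2$ to $Re_1$. Parametrize it such that $|\gamma'|=\rho(\gamma)$.

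The inequality $\rho|\gamma'|\le\frac12|\gamma'|^2+\frac12\rho^2$ is an equality for this parametrization. Hence $\gamma$ minimizes $\int(\frac12|\gamma'|^2+\gamma_1\gamma_2)\,ds$ among nonnegative curves with the same endpoints and parameter interval. Each component thus solves a one-dimensional obstacle problem, so $\gamma\in C^{1,1}$ and

$$
\gamma_1''=\gamma_2\mathbf 1_{\{\gamma_1>0\}},\qquad\gamma_2''=\gamma_1\mathbf 1_{\{\gamma_2>0\}}.
$$

Both components are convex, and $|\gamma'|=1$ at the endpoints. This gives $0\le\gamma_1'\le1$ and $-1\le\gamma_2'\le0$.

The set $\{\gamma_1\gamma_2>0\}$ is an interval, which is nonempty because $\mathcal L(\gamma)<2R$. Translate it to $(-a,a)$. There, $y_\pm:=\gamma_1\pm\gamma_2$ solve $y_\pm''=\pm y_\pm$, and $y_-'>0$ forces $2a\le\pi$. Thus $\gamma_1(a),\gamma_2(-a)\le\pi<R$, so $\pm a$ are interior points of the parameter interval. Consequently,

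$$
\gamma_2(a)=\gamma_1(-a)=0,\qquad\gamma'(a)=e_1,\qquad\gamma'(-a)=-e_2.
$$

These conditions yield $y_+=\cosh s/\sinh a$, $y_-=\sin s/\cos a$ and $\tan a=\coth a$. Finally,

$$
2R-\mathcal L(\gamma)=2\tan a-\int_{-a}^a\Big(1+\tfrac12(y_+^2-y_-^2)\Big)ds=\tan a-a.\qquad\square
$$

**Example 6.2.** Some instance of the parabolic problem of [7] has $\mathcal E^*>0$ and also a global minimizer with $\mathcal E=0$. By Theorem 4.5, this minimizer is not an accumulation point of global minimizers of (P$_k$), for any $W$ as in Assumption 3.2.

*Proof.* In (PDE), take $\Omega=(0,1)$, $\mathsf C=1$ and $\mathsf a=\mathsf q=0$. Let $u$ act at $0$ and $v$ at $1$, and let $\lambda_1=\lambda_2=\lambda$. Choose $b$ such that

$$
\sigma(t):=e^{-\pi^2(T-t)}-b\,e^{-9\pi^2(T-t)}
$$

has mean zero. For $\theta\in[0,1]$, put $y_d(\xi):=(1-\theta)(\cos\pi\xi-b\cos3\pi\xi)+\theta$. Then $S^*y_d=(1-\theta)(\sigma,-\sigma)+\theta(1,1)$. With $(u,v)=\lambda^{-1}\iota(w)$, problem (OCP) amounts to minimizing

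$$
\Phi(w):=\tfrac12\|w\|_{H^1}^2-(1-\theta)\int\sigma w-\theta\int|w|+\tfrac1{2\lambda}\|S\iota(w)\|_Y^2.
$$

As in Lemma 3.4, the minimizers are bounded in $H^2_\nu(I)$ uniformly for $(\theta,1/\lambda)\in[0,1]^2$. Hence the solution set depends upper semicontinuously on these parameters, in $C^1(\bar I)$.

At $(0,0)$, the unique minimizer solves $-w''+w=\sigma$. It is nonzero and has mean zero, so it changes sign. At $(1,0)$, the minimizers are $\pm1$. We can thus fix $\theta_0>0$ such that, for all large $\lambda$, every minimizer for $\theta=\theta_0$ has a zero and no minimizer for $\theta=1$ has one.

Let $w$ be a minimizer for some $\theta\in[\theta_0,1]$. The parabolic comparison principle gives $\|S^*S\iota(w)\|_\infty\le C$. For constants $s>0$, we have

$$
\iota(w+s)+\iota(w-s)-2\iota(w)=(s-|w|)^+(1,1).
$$

Hence, for a fixed large $\lambda$,

$$
0\le\Phi(w+s)+\Phi(w-s)-2\Phi(w)\le Cs^2-\theta_0\int(s-|w|)^+ .
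$$

If $w$ and $w'$ had a common zero in $\bar I$, then $s^{-2}\int(s-|w|)^+$ would tend to infinity as $s\downarrow0$. So all zeros of $w$ are simple and interior.

It follows that two subsets of $[\theta_0,1]$ are closed: the parameters admitting a minimizer with a zero, and those admitting a minimizer without zeros. Both are nonempty and together they cover the interval, so they intersect. For $\theta$ in the intersection, the claim follows from Lemma 3.5. $\square$

## 7. Conclusions

For the penalties of Assumption 3.2, the leading error term is the product of a constant of the penalty function and the largest switching energy of an optimal control. When $\mathcal E^*>0$ and the same parameter $\alpha_k$ is used throughout, the optimal value has an error of exact order $\alpha_k^{-1/2}$ for the Fischer–Burmeister and $\ell_1$-schemes, and $\alpha_k^{-1/4}$ for the $\ell_2$-scheme. Among these three methods, the order is thus decided by the degree of homogeneity, whether the penalty is coupled or not.

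Several questions are not settled here. The qualitative theorem of [7] allows nonhomogeneous penalty functions, for which we give no rate. If $\mathcal E^*=0$, we only obtain $V-V_k=o(\varepsilon_k)$. Exact minimizers of (P$_k$) might select a proper subset of $\mathcal M^*$. Finally, our estimates concern minimizers and almost minimizers, not arbitrary stationary points.
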